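# SHARP BOUNDS FOR MONOTONE REFORMULATIONS OF VARIATIONAL INEQUALITIES BY LOCAL LINEAR-SPAN FORMULAS AND AN APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point map of a variational inequality is monotone, for suitable steps, when the underlying function is cocoercive, but not when it is merely monotone. We determine how far other formulas can repair this. We consider deterministic, local, linear-span formulas in the original variables that use $N$ function evaluations and any number of projections. Their distortion is the product of their Lipschitz constant and their error bound constant relative to the fixed point map. Suppose the function is monotone and $L$-Lipschitz, its Jacobian is $H$-Lipschitz, and the feasible set lies in a ball of radius $R$, with $HR\ge L$. In dimension at least $6N+6$, we prove that the least distortion of a monotone reformulation is infinite for $N=1$. For $N\ge2$ it is $(HR/L)^{1/(N-1)}$, up to factors depending only on $N$, and a cocoercive map attains this order. In the same model, no fixed $N$ gives finite distortion if the Jacobian is only Hölder continuous or if $R$ is unrestricted.

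**Key words.** variational inequalities, monotone equations, cocoercive maps, fixed point map, lower bounds

**AMS subject classifications.** 90C33, 47H05, 90C60

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(K,f)$ asks for $x^*\in K$ with $(x-x^*)^Tf(x^*)\ge0$ for all $x\in K$. Its solutions are the zeros of the fixed point map
$$\pi_\alpha(x)=x-\Pi_K(x-\alpha f(x)),\qquad \alpha>0,$$
where $\Pi_K$ is the Euclidean projection. Recall that $f$ is cocoercive with modulus $\beta$ if
$$(x-y)^T(f(x)-f(y))\ge\beta\|f(x)-f(y)\|^2\quad\text{for all }x,y.$$

Zhao and Li [16] asked when $\pi_\alpha$ and the associated normal map are monotone. They proved that $\pi_\alpha$ is monotone if $f$ is cocoercive and $\alpha\le4\beta$, and they showed that monotonicity of $f$ is insufficient. The question matters because monotone equations admit globally convergent Newton methods [12, 15]. Their counterexamples concern two particular formulas, which leaves the following problem.

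**(Q)** *Can some other formula, with a fixed number of evaluations of $f$, turn every monotone variational inequality into a monotone equation? If so, at what cost?*

The next example shows that changing the complementarity function does not help.

*Example 1.1.* Let $K=\mathbb R^2_+$, and let $\Psi:K\times\mathbb R^2\to\mathbb R^2$ be continuous and vanish exactly at the complementary pairs $(x,u)$. Suppose $\Psi(x,f(x))$ is monotone on $K$ for every monotone nonexpansive affine $f$.

Two pairs with $(u-u')^T(x-x')\ge0$ and $\|u-u'\|\le\|x-x'\|$ lie on the graph of such an $f$, so their $\Psi$-values can be compared. Let $u^\perp$ be $u\neq0$ rotated by a right angle. If $x\pm u^\perp\in K$, comparison with $(x\pm u^\perp,0)$ gives $\Psi(x,u)=\lambda u$ for some scalar $\lambda$. For $0<\varepsilon\le1/2$, this applies to the pairs
$$\big((3,3),(-1,0)\big),\qquad \big((1+2\varepsilon,3+1/\varepsilon),(-1,0)\big),\qquad \big((2\varepsilon,3),(1,-2\varepsilon)\big).$$
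Call their scalars $\lambda_1,\lambda_2,\lambda_3$. Comparing the first pair with $((4,3),0)$ gives $\lambda_1>0$. Comparing consecutive pairs gives $\lambda_3\ge\lambda_2\ge\lambda_1$. But the third pair tends to a complementary pair as $\varepsilon\to0$, which contradicts continuity.

We therefore allow several evaluations. Let $\mathcal C$ be a class of problems $(K,f)$ in $\mathbb R^n$ with $f$ monotone and $L$-Lipschitz. Write $\pi=\pi_{1/L}$, and note that $\pi$ is $3$-Lipschitz.

**Definition 1.1.** An *$N$-evaluation formula* is a deterministic rule which, given $K$ and $x\in\mathbb R^n$, successively chooses points $y^1,\dots,y^N$, receives the values $f(y^j)$, and returns a vector $G(x)$. It has no other access to $f$. It is a *monotone reformulation of $\mathcal C$ with distortion $\Gamma$* if the following hold on $\mathcal C$.

- **(A1) Linear span.** Let $\mathcal V_j$ be the smallest linear subspace that contains $x,f(y^1),\dots,f(y^j)$ and is mapped into itself by $\Pi_K$. Then $y^j\in\mathcal V_{j-1}$ and $G(x)\in\mathcal V_N$.
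- **(A2) Locality.** For each $K$ and $\rho>0$ there is $\delta>0$, independent of $f$ and $x$, such that $\|\pi(x)\|\le\delta$ implies $\|y^j-x\|\le\rho$ for all $j$.
- **(A3) Equivalence.** The map $G$ is monotone and nonexpansive, vanishes at the solutions, and satisfies $\|\pi(x)\|\le\Gamma\|G(x)\|$ for all $x$.

We denote the infimum of such $\Gamma$ by $\Gamma_N(\mathcal C)$, with $\inf\emptyset=\infty$.

Projections are free in this model, and the coefficients may be arbitrary, even discontinuous, functions of the observed data. Conditions (A1) and (A2) hold for $\pi_\alpha$ and for the residuals of the extragradient method and Tseng's method [14]. Nonexpansiveness only normalizes the Lipschitz constant. By [16], $\pi/3$ is a one-evaluation reformulation with distortion $3$ for the maps that are cocoercive with modulus $1/L$.

Let $\mathcal C(L,H,R)$ consist of the problems in which $K$ lies in the ball of radius $R$ about the origin, $f$ is monotone and $L$-Lipschitz, and the Jacobian $f'$ is $H$-Lipschitz. Our answer to (Q) is that
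$$c_N\Big(\frac{HR}{L}\Big)^{1/(N-1)}\le\Gamma_N(\mathcal C(L,H,R))\le320\Big(\frac{HR}{L}\Big)^{1/(N-1)}\tag{1}$$
for $N\ge2$, $n\ge6N+6$ and $HR\ge L$, where $c_N>0$ depends only on $N$. The lower bound is the main result.

The closest earlier work known to us is by Gorbunov, Loizou and Gidel [5]. For unconstrained problems, they showed that the extragradient residual is cocoercive for affine monotone $f$ and small steps, but not in general. Ryu [10], Malitsky and Tam [6], and Åkerman et al. [1] proved impossibility and characterization theorems for splittings with fixed coefficients and one evaluation of each operator. Related restrictions on explicit Runge–Kutta methods are discussed in [11]. Our bound allows repeated evaluations and adaptive coefficients, and it asks for monotonicity of $G$ rather than cocoercivity. The use of Krylov subspaces and polynomials in lower bounds is classical [7].

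## 2. Bounds on the distortion

The lower bound uses a product of two balls. In the first ball the solution is interior, and the error bound forces $G$ to give $f$ a weight of about $1/\Gamma$ or more. In the second ball the solution is on the boundary with a large multiplier $\Lambda$, and nonexpansiveness limits the weight to about $1/\Lambda$. We show that a monotone coupling of the two blocks, with second derivative of order $\Lambda^{N-1}$, destroys the monotonicity of $G$ unless the first weight is also $O(1/\Lambda)$.

Until the end of the proof of Theorem 2.1, we take $L=1$ and $n\ge6N+6$, and $C$ denotes constants depending only on $N$. For a polynomial $p(s)=\sum_i c_is^i$, put $\|p\|_r=\sum_i|c_i|r^i$. A polynomial of negative degree is zero. Choose $C_1=C_1(N)$ such that
$$\|p\|_1\le C_1\Big(\sum_{j=1}^{N-1}p(j)^2\Big)^{1/2}\quad\text{whenever }\deg p\le N-2.\tag{2}$$
Let
$$M=4(N+1+4C_1^2),\qquad \Lambda\ge2,\qquad \Omega=M\Lambda,\qquad 0<t\le\Lambda^{-2}.$$

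Let $e$ be the first unit vector of $V=\mathbb R^{N+1}$. Let $A$ be the tridiagonal matrix with $1/\Omega$ on the diagonal, $1/4$ below it and $-1/4$ above it. Then $\|A\|\le3/4$ and $v^TAv=\|v\|^2/\Omega$. The matrix with columns $e,Ae,\dots,A^Ne$ is triangular, with bounded entries and diagonal entries $4^{-i}$. Hence
$$\|p(A)e\|\le\|p\|_1\le C\|p(A)e\|\quad\text{whenever }\deg p\le N.\tag{3}$$

Put $E=\mathbb R\times V\times V$ and $\hat A=\operatorname{diag}(0,A,A)$. Write
$$\mathbb R^n=(E\times W_1)\times(E\times W_2),\qquad W_1\supseteq\mathbb R^N,\quad W_2=\mathbb R^N,$$
and let $K$ be the product of the unit balls of the two blocks $E\times W_k$. Points are written $(y,w)$, with $y=(y_1,y_2)\in E^2$ and $w\in W=W_1\times W_2$. We identify $y$ with $(y,0)$. Let $v(y)\in V^4$ be $y$ with its two scalar coordinates deleted. Define
$$z_2=(1,e,0)/\sqrt2,\quad z_1=z_2/2,\quad \xi_1=t(0,0,e),\quad \xi_2=\xi_1/\Lambda,\quad \bar x=z+\xi.$$
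With $\Lambda_1=0$ and $\Lambda_2=\Lambda$, put
$$F_k(y)=\hat A(y_k-z_k)-\Lambda_kz_k,\qquad f_0(y,w)=(F(y),0).$$
The map $f_0$ is affine, monotone and nonexpansive, and $z$ solves $\mathrm{VI}(K,f_0)$.

For $0\le j\le N$, let $\mathcal U_j$ be the space of all $y$ of the form
$$y_k=U_k(\hat A)z_k+P_k(\hat A)\xi_k,\qquad P_k=U_k+(s+\Lambda_k)p_k\qquad(k=1,2),$$
where $\deg U_k\le j$ and $\deg p_k\le j-1$. By (3), $v(y)$ determines these polynomials. Since $\|sp\|_1=\|p\|_1$ and $\|(s+\Lambda)p\|_1\ge\Lambda\|p\|_1/2$, we also have
$$\|U_k\|_1\le C\|v(y)\|,\qquad \|p_k\|_1\le C\|v(y)\|/t.\tag{4}$$
The point $\bar x\in\mathcal U_0$ has $(U_k,p_k)=(1,0)$. For $j<N$, the map $F$ sends $\mathcal U_j$ into $\mathcal U_{j+1}$ by
$$(U_k,\ p_k,\ P_k)\longmapsto\big(s(U_k-1)-\Lambda_k,\ \ 1+sp_k,\ \ sP_k\big).\tag{5}$$

Fix a monotone reformulation of a class containing $(K,f_0)$. The projection $\Pi_K$ multiplies each block by a scalar, so it preserves $\mathcal U_j$. By (A1) and (5), the value $g=G(\bar x)$ for $f_0$ belongs to $\mathcal U_N$. Our first lemma converts perturbations of $f_0$ into inequalities for $g$.

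**Lemma 2.1.** *Let $\Theta=(\Theta_1,\Theta_2):\mathcal U_N\to W_1\times W_2$ be linear, with $\Theta_ky$ depending only on $y_k$. Suppose that for every small $\tau>0$ the class contains a problem $(K,f)$ with the following property. For $\sigma\in\{0,\tau\}$,*
$$f(y,\sigma\Theta y)=(F(y),\sigma\Theta F(y))\tag{6}$$
*whenever $y\in\mathcal U_{N-1}$ and $(y,\sigma\Theta y)$ is an evaluation point used for $f$ at the input $(\bar x,\sigma\Theta\bar x)$. Then*
$$(\Theta g)^T\Theta\bar x\ge0\qquad\text{and}\qquad\|\Theta g\|\le\|\Theta\bar x\|.$$

*Proof.* The space $\{(y,\sigma\Theta y):y\in\mathcal U_j\}$ is a product of subspaces of the two blocks, so $\Pi_K$ preserves it. By (A1), (5), (6) and induction, it contains $\mathcal V_j$.

For $\sigma=0$, the formula receives the same values from $f$ as from $f_0$, so it returns $(g,0)$. For $\sigma=\tau$, it returns $(g_\tau,\tau\Theta g_\tau)$ for some $g_\tau\in\mathcal U_N$. Applying (A3) to these two inputs gives
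$$(\Theta g_\tau)^T\Theta\bar x\ge0,\qquad \|g_\tau-g\|^2+\tau^2\|\Theta g_\tau\|^2\le\tau^2\|\Theta\bar x\|^2.$$
Thus $g_\tau\to g$ as $\tau\to0$, and both assertions follow. $\square$

The second lemma constructs the perturbations. Put $\bar v=v(\bar x)$.

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. Let $\kappa,\rho>0$ satisfy $C_0\kappa\rho\le1/\Omega$. Let $a,b:V^4\to W$ be affine maps with $\|a'\|\le1/\rho$ and $\|b'\|\le\kappa$, and suppose that*
$$\tfrac12\le\|a(v)\|\le2,\qquad\|b(v)\|\le\kappa\rho,\qquad a(v)^Tb(v)>0\qquad\text{for }\|v-\bar v\|\le2\rho.$$
*Then for every small $\tau>0$ there is a monotone $C^\infty$ map $f$ on $\mathbb R^n$ such that*

(i) *$\|f'-f_0'\|\le C_0\kappa\rho$ and $\|f''\|\le C_0\kappa$ everywhere;*

(ii) *$f(y,\sigma a(v(y)))=(F(y),\sigma b(v(y)))$ for $\sigma\in\{0,\tau\}$, whenever the argument of $f$ is within $\rho/2$ of $\bar x$.*

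*Proof.* Here $c$ denotes absolute constants. For $\|v-\bar v\|\le2\rho$, set
$$B(v)=\frac{ba^T-ab^T+(a^Tb)I}{\|a\|^2}-\frac\kappa\rho\tau^2\|a\|^2I.$$
By compactness, the symmetric part of $B$ is positive semidefinite for small $\tau$. If also $\tau\le\rho$, the hypotheses give $\|B^{(i)}\|\le c\kappa\rho^{1-i}$ for $i=0,1,2$.

Put $u=(v-\bar v,w)\in V^4\times W$ and
$$h(u)=\Big(0,\ B(v)w+\frac\kappa\rho\|w\|^2w\Big).$$
Then $h=0$ when $w=0$, and $h=(0,\tau b)$ when $w=\tau a$. Moreover, $\|h^{(i)}\|\le c\kappa\rho^{2-i}$ for $i=0,1,2$ and $\|u\|\le2\rho$.

Fix a smooth nondecreasing function $\phi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. The map $\tilde h=(1-\phi(\|u\|/(2\rho)))h$, extended by zero, satisfies bounds of the same form everywhere. Choose an absolute constant $c_1$ with $\|\tilde h'\|\le c_1\kappa\rho$. Regarding $V^4\times W$ as a subspace of $\mathbb R^n$, define
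$$f=f_0+\tilde h(u)+c_1\kappa\rho\,\phi(\|u\|/\rho)\,u.$$
Properties (i) and (ii) are immediate.

It remains to check monotonicity. The Jacobian of the last term is positive semidefinite everywhere. For $\|u\|\ge\rho$ it equals $c_1\kappa\rho I$ on $V^4\times W$, and so it dominates $\tilde h'$. For $\|u\|\le\rho$ we have $\tilde h=h$. There, in a direction whose $V^4\times W$ part is $(\dot v,\dot w)$, the quadratic form of $f'$ is at least
$$\frac1\Omega\|\dot v\|^2-c\kappa\|w\|\|\dot v\|\|\dot w\|+\frac\kappa\rho\|w\|^2\|\dot w\|^2.$$
This is nonnegative when $c^2\kappa\rho\le4/\Omega$, which holds if $C_0$ is large enough. $\square$

We can now prove the lower bound.

**Theorem 2.1.** *For each $N\ge1$ there is a constant $\bar C_N$ with the following property. Let $n\ge6N+6$ and $L=1$, let $K$ be the above product of balls, and let $H,\eta>0$. Suppose $\mathcal C$ contains $(K,f)$ for every monotone nonexpansive $C^\infty$ map $f$ satisfying*
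$$\|f'(x)-f'(x')\|\le\min\{H\|x-x'\|,\eta\}\quad\text{for all }x,x'.\tag{7}$$
*Let $\Lambda\ge2$, and if $N\ge2$ assume that $\bar C_N\Lambda^{N-1}\le H$. Then $\Gamma_N(\mathcal C)\ge\Lambda/\bar C_N$.*

*Proof.* Consider a reformulation with distortion $\Gamma$. Let $U_k^*,p_k^*,P_k^*$ be the polynomials of $g$, and put
$$D=\|p_1^*\|_\Omega,\qquad\gamma=g^T\xi/t^2.$$
Since $G(z)=0$, we have $\|g\|\le\|\xi\|\le2t$. Thus $\|U_k^*\|_1\le Ct$ by (4). Steps 1 and 2 hold for every $t\le\Lambda^{-2}$; the value of $t$ is chosen in Step 3.

*Step 1: affine perturbations.* Let $\lambda\in[0,1]$. Take $\Theta_1=0$, $\Theta_2y=(P_2(\lambda),0,\dots,0)$, and $f(y,w)=(F(y),\lambda w)$. By (5), identity (6) holds on all of $\mathcal U_{N-1}$. Lemma 2.1 gives
$$|P_2^*(\lambda)|\le1\quad\text{for }0\le\lambda\le1,\qquad\text{and hence}\qquad\|P_2^*\|_1\le C.\tag{8}$$

*Step 2: the unperturbed problem.* In this step $G$ is the map associated with $f_0$. Let $e_0$ be the unit vector of the scalar coordinate of $y_1$. Both points $z\pm e_0/2$ are solutions, so monotonicity gives $|g^Te_0|\le2g^T\xi$. Since $g^Te_0=U_1^*(0)/(2\sqrt2)$, we obtain
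$$|U_1^*(0)|\le6\gamma t^2.\tag{9}$$

The subspace $Z=(\mathbb R\times V\times\{0\})^2$ contains $z$, is orthogonal to $\xi$, and is invariant under $f_0$ and $\Pi_K$. By (A1), it is invariant under $G$. Let $g_Z$ be the component of $g$ in $Z$, and put $y=z+g_Z/2$. Then $G(y)\in Z$ and $\|G(y)\|\le\|g_Z\|/2$, so
$$0\le(g-G(y))^T(\xi-g_Z/2)\le\gamma t^2-\|g_Z\|^2/4.$$
The remaining components of $g$ are $tP_1^*(A)e$ and $(t/\Lambda)P_2^*(A)e$, where $P_1^*=U_1^*+sp_1^*$. Using (3), (8) and $t\le\Lambda^{-2}$, we get
$$\|g\|\le t\big(2\sqrt\gamma+D+C/\Lambda\big).\tag{10}$$

Since $e^TAe=1/\Omega$ and $\|A\|\le1$, we have $|e^TAp_1^*(A)e|\le D/\Omega$. Therefore, for some $C_2=C_2(N)$,
$$\gamma=e^TP_1^*(A)e+\Lambda^{-2}e^TP_2^*(A)e\le C_2\,\frac{1+\Lambda D}{\Lambda^2}.\tag{11}$$

*Step 3: a nonlinear perturbation.* Put $\varepsilon=(12C_2M)^{1/2}t/\Lambda$, and restrict $t$ so that $\varepsilon\le1/2$. Let $\ell$ be any linear functional on polynomials with $|\ell(q)|\le(\Lambda/M)\|q\|_\Omega$. Define
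$$\begin{aligned}
\Theta_1y&=\Big(U_1(0)+\varepsilon^2\ell(p_1),\ \ \big(\varepsilon\Lambda p_1(j\Omega)\big)_{j=1}^{N-1}\Big),\\
\Theta_2y&=\Big(\varepsilon U_2(0)+2\varepsilon\Lambda p_2(0),\ \ \big(\varepsilon\Lambda p_2(j\Omega)\big)_{j=1}^{N-1}\Big).
\end{aligned}$$
For $y\in\mathcal U_{N-1}$, rule (5) gives
$$\begin{aligned}
\Theta_1F(y)&=\Big(\varepsilon^2\ell(1+sp_1),\ \ \big(\varepsilon\Lambda[1+j\Omega p_1(j\Omega)]\big)_{j=1}^{N-1}\Big),\\
\Theta_2F(y)&=\Big(\varepsilon\Lambda,\ \ \big(\varepsilon\Lambda[1+j\Omega p_2(j\Omega)]\big)_{j=1}^{N-1}\Big).
\end{aligned}$$

Given $v\in V^4$, let $y$ be the unique element of $\mathcal U_{N-1}$ for which $v(y)$ is the orthogonal projection of $v$ onto $v(\mathcal U_{N-1})$. Set $a(v)=\Theta y$ and $b(v)=\Theta F(y)$. These maps are affine. The only nonzero entries of $a(\bar v)=\Theta\bar x$ are the leading entries $1$ and $\varepsilon$ of its two blocks. From (4) and $\varepsilon\Lambda\le Ct$, we obtain
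$$\|a'\|\le C\Lambda^{N-1},\qquad\|b'\|\le C\Lambda^{N-1},\qquad\|b(\bar v)\|\le Ct,$$
uniformly in $t$ and $\ell$. If $N=1$, then $p_1=p_2=0$ and $b'=0$.

Put $\kappa=H/C_0$. If $\bar C_N$ is large enough, then $\|b'\|\le\kappa/4$ in all cases. Choose $\rho>0$, independently of $t$ and $\ell$, so small that
$$2C_0\kappa\rho\le\min\{\eta,1/\Omega\},\qquad\|a'\|\le1/(4\rho),$$
and $U_2(0)\ge1/2$ on the ball $\|v-\bar v\|\le2\rho$. The last requirement can be met by (4). Let $\delta$ correspond to the radius $\rho/4$ in (A2). Now fix $t$, independently of $\ell$, so small that also
$$t\le\rho/4,\qquad9t\le\delta,\qquad\|b(\bar v)\|\le\kappa\rho/2.$$
On the ball we then have $1/2\le\|a\|\le2$ and $\|b\|\le\kappa\rho$.

We next show that $a^Tb>0$ on the ball. Put $m_k=\big(\sum_{j=1}^{N-1}\Omega^2p_k(j\Omega)^2\big)^{1/2}$. Applying (2) to $\Omega p_k(\Omega s)$ gives $\|sp_k\|_\Omega\le C_1m_k$. In particular, $\Omega|p_2(0)|\le C_1m_2$. We use these bounds for the two leading entries. For the other entries we use $r+jr^2\ge(r^2-1)/2$ with $r=\Omega p_k(j\Omega)$. This yields
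$$\begin{aligned}
\frac{a^Tb}{\varepsilon^2\Lambda}
&\ge-\frac{2(1+C_1m_1)}M+U_2(0)-\frac{2C_1m_2}M+\frac{m_1^2+m_2^2}{2M}-\frac{N-1}M\\
&\ge\frac12-\frac{N+1+4C_1^2}M=\frac14.
\end{aligned}$$

Thus Lemma 2.2 applies. By part (i), the resulting map $f$ satisfies (7) and $\|f'\|\le3/4+1/\Omega\le1$, so $(K,f)\in\mathcal C$. By part (ii), $f(z)=f_0(z)$, so $z$ is still a solution.

For $\tau\le t/2$, the two inputs in Lemma 2.1 are within $t$ of $\bar x$ and within $3t$ of $z$. Their residuals $\|\pi\|$ are therefore at most $9t\le\delta$. By (A2), all their evaluation points are within $\rho/2$ of $\bar x$, and part (ii) gives (6). Lemma 2.1 now yields
$$U_1^*(0)+\varepsilon^2\ell(p_1^*)+\varepsilon^2\big(U_2^*(0)+2\Lambda p_2^*(0)\big)\ge0.\tag{12}$$

*Step 4: conclusion.* Since $t$ and $g$ do not depend on $\ell$, we may choose $\ell$ with $\ell(p_1^*)=-\Lambda D/M$. By (8),
$$U_2^*(0)+2\Lambda p_2^*(0)=2P_2^*(0)-U_2^*(0)\le C.$$
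Divide (12) by $\varepsilon^2$ and use (9) and (11). We find
$$\frac{\Lambda D}M\le\frac{6\gamma t^2}{\varepsilon^2}+C\le\frac{1+\Lambda D}{2M}+C.$$
Hence $D\le C/\Lambda$. Then (11) and (10) give $\|g\|\le Ct/\Lambda$.

Finally, $\|\bar x_1-F_1(\bar x)\|\le1/2+2t\le1$. So for $f_0$ the first block of $\pi(\bar x)$ equals $F_1(\bar x)=\hat A\xi_1$, whose norm is at least $t/4$. By (A3), $t/4\le\Gamma Ct/\Lambda$, which proves the theorem. $\square$

We now construct a formula of matching order. Its ingredients are Tseng's residual [14], the fixed point iteration for a proximal step (see [8]), a Tikhonov term, and the normal map of a ball. Tikhonov terms with constant or iteration-dependent weights appear in [16] and [2]. Here the weight is a squared residual, so the solutions do not move. Lipschitz continuity of the Jacobian was used in the analysis of the extragradient method in [4].

The notation of the preceding proof is no longer in force. Let $(K,f)\in\mathcal C(L,H,R)$, and put
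$$S=\{x:\|x\|\le R\},\qquad m=N-1\ge1,\qquad\theta=\alpha L,\qquad\chi=HR/L.$$
For $x\in S$, set $p_0=x$ and $d_0=0$. For $1\le k\le m$, set
$$p_k=\Pi_K(x-\alpha f(p_{k-1})),\quad d_k=x-p_k,\quad e_k=\alpha\big(f(p_{k-1})-f(p_k)\big),\quad r_k=d_k-e_k.$$
With the weights $w_k=(2\theta)^{2(m-k)}$, define
$$Q(x)=\sum_{k=1}^mw_kr_k+\frac{\|d_m\|^2}{16R^2}\,x\qquad(x\in S),$$
$$G(x)=\frac34\Big(\frac14Q(\Pi_Sx)+x-\Pi_Sx\Big)\qquad(x\in\mathbb R^n).\tag{13}$$

**Theorem 2.2.** *Let $N\ge2$, $0<\theta\le1/4$ and $(2\theta)^{N-1}\chi\le1/12$. In every dimension, (13) is an $N$-evaluation monotone reformulation of $\mathcal C(L,H,R)$ with distortion $40/(3\theta)$. Moreover, $G$ is cocoercive with modulus $1$.*

*Proof.* Let $x\in S$. We have $d_1=\pi_\alpha(x)$, $\|p_k-p_{k-1}\|\le\theta^{k-1}\|d_1\|$ and $\|e_k\|\le\theta^k\|d_1\|$. Summing geometric series gives
$$\|d_k-d_1\|\le\tfrac13\|d_1\|,\qquad\|r_k-d_1\|\le\tfrac13\|d_1\|.\tag{14}$$
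Let $\bar w=\sum_kw_k\in[1,4/3]$. Since $\|d_m\|\le2R$, the last term of $Q$ has norm at most $\|d_m\|/8\le\|d_1\|/6$. Therefore
$$\|Q(x)-\bar w\pi_\alpha(x)\|\le\tfrac12\bar w\|\pi_\alpha(x)\|.\tag{15}$$

Take $x,x'\in S$, and let $\Delta$ denote the difference of a quantity at these two points. Put $a=\|d_m(x)\|$ and $a'=\|d_m(x')\|$, labeled so that $a\le a'$. Set
$$\bar a^2=\frac{a^2+a'^2}2,\qquad X=\frac{\bar a\|\Delta x\|}R,\qquad Y=\|\Delta d_m\|,\qquad Z^2=\sum_kw_k\|\Delta r_k\|^2.$$

The vector $r_k-\alpha f(p_k)$ is normal to $K$ at $p_k$. Hence $\Delta r_k^T\Delta p_k\ge0$, and
$$\Delta r_k^T\Delta x\ge\Delta r_k^T\Delta d_k=\tfrac12\big(\|\Delta r_k\|^2+\|\Delta d_k\|^2-\|\Delta e_k\|^2\big).\tag{16}$$
Write $e_k=\alpha J_k(d_k-d_{k-1})$, where $J_k$ is the mean of $f'$ over the segment $[p_k,p_{k-1}]$. By induction $\|\Delta p_k\|\le\frac43\|\Delta x\|$, so $\|\Delta J_k\|\le\frac43H\|\Delta x\|$. At the point $x$, (14) gives $\|d_k-d_{k-1}\|\le\frac32\theta^{k-1}\bar a$. Consequently,
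$$\|\Delta e_k\|\le\theta\|\Delta d_k\|+\theta\|\Delta d_{k-1}\|+2\theta^k\chi X,$$
and so
$$\|\Delta e_k\|^2\le3\theta^2\|\Delta d_k\|^2+3\theta^2\|\Delta d_{k-1}\|^2+12\theta^{2k}\chi^2X^2.$$

Insert this in (16), multiply by $w_k$ and sum. For $k<m$, the coefficient of $\|\Delta d_k\|^2$ is $\frac12w_k(\frac14-3\theta^2)\ge0$. Also $\sum_kw_k\theta^{2k}\le(2\theta)^{2m}/3$. Thus
$$\sum_kw_k\Delta r_k^T\Delta x\ge\tfrac12Z^2+\tfrac{13}{32}Y^2-\tfrac1{72}X^2.$$

The difference of the last term of $Q$ is
$$\frac1{16R^2}\Big(\bar a^2\Delta x+(a^2-a'^2)\frac{x+x'}2\Big),\qquad\text{where }|a^2-a'^2|\le2\bar aY.$$
Its inner product with $\Delta x$ is at least $(X^2-2XY)/16\ge X^2/32-Y^2/8$. Since $\bar a\le2R$, its norm is at most $X/8+Y/4$. It follows that
$$\Delta Q^T\Delta x\ge\tfrac12Z^2+\tfrac14Y^2+\tfrac1{64}X^2,\qquad\|\Delta Q\|\le\sqrt{4/3}\,Z+\tfrac14Y+\tfrac18X.$$
The Cauchy–Schwarz inequality gives
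$$\|\Delta Q\|^2\le\big(\tfrac83+\tfrac14+1\big)\Delta Q^T\Delta x\le4\,\Delta Q^T\Delta x.$$

Now let $x\in\mathbb R^n$, and put $y=\Pi_Sx$, $u=x-y$ and $q=Q(y)/4$. For two such points, $\Delta u^T\Delta y\ge0$ and $\Delta q^T\Delta y\ge\|\Delta q\|^2$. As in the proof of [16, Theorem 2.2],
$$(\Delta q+\Delta u)^T\Delta x\ge\|\Delta q\|^2+\Delta q^T\Delta u+\|\Delta u\|^2\ge\tfrac34\|\Delta q+\Delta u\|^2.$$
So $G$ is cocoercive with modulus $1$, and hence monotone and nonexpansive. By (15), it vanishes at the solutions.

Since $K\subseteq S$, we have $u^T\pi_\alpha(y)\ge0$. Thus $b=\frac14\bar w\pi_\alpha(y)+u$ is at least as long as each of its two summands, and (15) gives $\|q+u\|\ge\|b\|/2$. Recall that $\|\pi_\alpha(y)\|$ is nondecreasing in $\alpha$ and $\|\pi_\alpha(y)\|/\alpha$ is nonincreasing [3]. Therefore
$$\|\pi(x)\|\le\frac{\|\pi_\alpha(y)\|}\theta+3\|u\|\le\frac5\theta\|b\|\le\frac{40}{3\theta}\|G(x)\|.$$
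This proves (A3).

The evaluation points are $p_0,\dots,p_m$, computed from $y$. Since $y$ is a multiple of $x$, (A1) holds. Finally, $\|u\|\le\operatorname{dist}(x,K)\le\|\pi(x)\|$, so $\|\pi_\alpha(y)\|\le\|\pi(y)\|\le4\|\pi(x)\|$. By (14), every evaluation point is within $7\|\pi(x)\|$ of $x$, which gives (A2). $\square$

Combining the two theorems answers (Q) for the formulas of Definition 1.1.

**Corollary 2.1.** *Let $N\ge1$, $n\ge6N+6$ and $L,H,R>0$.*

(i) *If $N\ge2$ and $HR\ge L$, then (1) holds. It also holds if $G$ is required to be cocoercive with modulus $1$.*

(ii) *$\Gamma_1(\mathcal C(L,H,R))=\infty$.*

(iii) *Let $0<\nu<1$. If the condition on $f'$ in $\mathcal C(L,H,R)$ is replaced by $\|f'(x)-f'(x')\|\le H\|x-x'\|^\nu$, or is omitted, then $\Gamma_N=\infty$.*

(iv) *If the bound on $K$ in $\mathcal C(L,H,R)$ is omitted, then $\Gamma_N=\infty$.*

*Proof.* Replace $K$, $f(x)$ and $G(x)$ by $2K/R$, $\frac2{LR}f(Rx/2)$ and $\frac2RG(Rx/2)$. This preserves distortion and turns $\mathcal C(L,H,R)$ into $\mathcal C(1,\chi/2,2)$, to which Theorem 2.1 applies.

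For the lower bound in (i), take $\Lambda=(\chi/(2\bar C_N))^{1/(N-1)}$ if this number is at least $2$. Otherwise use $\Gamma_N\ge1$, which follows from the case $K=\{0\}$. For the upper bound, take $\theta=\chi^{-1/(N-1)}/24$ in Theorem 2.2.

Part (ii) follows from Theorem 2.1 by letting $\Lambda\to\infty$. For (iii), note that $\min\{H'd,\eta\}\le(H'd)^\nu\eta^{1-\nu}$ for $d\ge0$. So for every $H'$, the rescaled class satisfies the hypothesis of Theorem 2.1 with constant $H'$ and a sufficiently small $\eta$. Again $\Lambda$ is arbitrary. Part (iv) follows from (i) by letting $R\to\infty$. $\square$

Thus, in high dimension, bounded distortion forces the number of evaluations to grow with $HR/L$. Logarithmic growth suffices: if $N\ge\max\{2,1+\log_2(12HR/L)\}$, Theorem 2.2 allows $\theta=1/4$, and the distortion is below $54$.

## 3. Application: Iterative algorithm for VI$(K,f)$

The map (13) is continuous and monotone, so the method of Solodov and Svaiter [12] applies to every problem in $\mathcal C(L,H,R)$. Because the map is cocoercive, the line search can be replaced by a safeguard of the kind used in [13, 15].

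**Algorithm 3.1.** Choose $x^0\in\mathbb R^n$ and set $k:=0$.

*Newton step.* Stop if $G(x^k)=0$. Otherwise choose a positive semidefinite matrix $M_k$, not necessarily symmetric, and solve
$$\big(M_k+\|G(x^k)\|^{1/2}I\big)d^k=-G(x^k).$$

*Safeguard step.* If $\|G(x^k+d^k)\|\le\frac14\|G(x^k)\|$, put $x^{k+1}=x^k+d^k$. Otherwise put $x^{k+1}=x^k-G(x^k)$. Increase $k$ by one and repeat.

Since $G$ is monotone and Lipschitz, every element of its generalized Jacobian is an admissible $M_k$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.2, Algorithm 3.1 stops at a solution or converges to one. In the latter case, $\|G(x^k)\|$ is nonincreasing and $\|\pi(x^k)\|=o(k^{-1/2})$.*

*Proof.* Solutions exist because $K$ is compact; let $x^*$ be any one. When the Newton step is rejected, cocoercivity of $G$ and nonexpansiveness of $I-G$ give
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|G(x^k)\|^2,\qquad\|G(x^{k+1})\|\le\|G(x^k)\|.$$
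Thus $\|G(x^k)\|$ never increases, and it decreases geometrically along the accepted steps. Since $\|d^k\|\le\|G(x^k)\|^{1/2}$, the accepted steps have finite total length.

It follows that $\|x^k-x^*\|$ converges and $\sum_k\|G(x^k)\|^2<\infty$. Every cluster point is therefore a solution. Taking one as $x^*$ shows that the whole sequence converges. A nonincreasing summable sequence is $o(1/k)$, so (A3) gives the rate. $\square$

## 4. Conclusions

For local linear-span formulas in high dimension, we have determined the cost of dropping cocoercivity from the theorem of Zhao and Li. One evaluation no longer suffices. With $N\ge2$ evaluations, the best distortion has order $(HR/L)^{1/(N-1)}$, and asking for a cocoercive equation instead of a monotone one costs only a factor depending on $N$.

The lower bound concerns equations whose zeros are the solutions themselves. It does not cover changes of variables, as in the normal map, or additional multiplier variables, as in augmented Lagrangian methods [9]. We have not determined whether (A1) or (A2) can be removed, nor the best dependence of $c_N$ on $N$.
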